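\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lp}[2]{\big\| #1 \big\|_{L^{#2}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{frontmatter}

\title{Concentration of the solutions to strongly convex problems with discrete data and non-smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimizer $Y$ of a smooth strongly convex problem is known to inherit the Lipschitz concentration of its data. We show that $Y$ also concentrates when the data do not. For a strongly convex objective depending on arbitrary independent variables, we bound all the moments of all the Lipschitz observations of $Y$ by a weak variance term and by the $\ell^4$ norm of the sensitivities of the objective, where stability arguments give their $\ell^2$ norm. No differentiability is needed, and both terms are optimal. For regularized empirical risk minimization with $n$ sub-Gaussian data in $\R^p$, $p\le O(n)$, and any convex Lipschitz losses, the observable diameter of $Y$ is $O(n^{-1/2}+p^{1/2}n^{-3/4})$. When $p$ is proportional to $n$, the exponent $1/4$ is attained even by Gaussian data. For smooth losses we recover the diameter $n^{-1/2}$, with Gaussian tails, for discrete designs such as Rademacher matrices, provided that the mean of $Y$ is delocalized.
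\end{abstract}

\end{frontmatter}

\tableofcontents

\section*{Introduction}

Logistic regression, support vector machines and many robust estimators return the solution $Y$ to a problem of the form
\begin{align}\label{eq:erm}
\text{Minimize:}\quad \frac1n\sum_{i=1}^n h_i(x_i^Ty)+R(y),\qquad y\in\R^p,
\end{align}
where $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$ is a data matrix, the losses $h_i$ are convex and $R$ is strongly convex. When $p$ is comparable to $n$, the vector $Y$ is typically far from its mean. One then asks whether each $1$-Lipschitz observation $f(Y)$ is close to a constant. The largest order of these fluctuations is called the observable diameter of $Y$.

The main theorem of \citet{L20} gives a positive answer for twice differentiable strongly convex objectives, when every $1$-Lipschitz function of $X$ has Gaussian tails. For \eqref{eq:erm} with a ridge penalty and three times differentiable losses, it yields the diameter $n^{-1/2}$. \citet{YLTL26} state the tail $Ce^{-cnt^2}$ for smooth losses and penalties, again for Lipschitz concentrated data. \citet[Corollary 3.15]{L26} bounds the variance by $O(1/n)$ when the columns satisfy a Poincar\'e inequality. \citet{ZLTL26} study the first statistics of $Y$ for non-smooth penalties, with smooth losses and a Poincar\'e inequality.

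These works all rest on a concentration property of the data that fails for binary features, and on a smoothness that fails for the hinge loss. Without such hypotheses, uniform stability \citep{BE02} and the bounded differences inequality give the diameter $\sqrt{p/n}$, which says nothing when $p$ is of order $n$. The bounds of \citet{E23} concern the distance to the population minimizer, which does not tend to zero in that regime. For independent entries, \citet{HS23} compare $Y$ with its Gaussian counterpart under an $\ell^\infty$ condition, with errors larger than $n^{-1/2}$. Finally, the convex concentration of \citet{T95} covers discrete data, but $f(Y)$ is not a convex function of $X$.

We prove an inequality that contains the theorem of \citet{L20} and requires neither hypothesis. It does for minimizers what the weak variance inequality of \citet{T96} does for suprema, and it holds for all Lipschitz observations, convex or not.

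The proof measures the distance from $Y$ to a set $B$ by the drop of the optimal value when a multiple of $d(\cdot,B)^2$ is \emph{subtracted} from the objective. Several ingredients are borrowed. Locating a minimizer by comparing two optimal values is standard in Gaussian models \citep{C14,MM21}. The modified problem stays convex by an observation of \citet{A69}. The self-bounding argument is modelled on the proof of the convex distance inequality by \citet{BLM09}, and is run with the moment inequality of \citet{BBLM05}.

\section{Main results}

\subsection{Theoretical results}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_4$ for the $\ell^4$ norm and $\|\xi\|_{L^r}=\E[|\xi|^r]^{1/r}$. A random vector $X$ is \emph{$K$-concentrated} if $\|g(X)-\E g(X)\|_{L^r}\le K\sqrt r$ for all $r\ge1$ and all $1$-Lipschitz $g$. This is the moment form of the hypothesis of \citet{L20}. The slope of a function $D$ on a convex set $\cC$ is
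\[
|\nabla D|(y)=\limsup_{y'\to y,\ y'\in\cC}\frac{|D(y')-D(y)|}{\|y'-y\|},
\]
with the value $0$ if $\cC$ is a point. Given independent variables $Z=(Z_1,\dots,Z_N)$, we obtain $Z^{(k)}$ by replacing $Z_k$ with an independent copy, and $\E'$ is the expectation on the copies only.

\begin{theorem}\label{th:main}
Let $X$ be a $K$-concentrated vector of a finite dimensional normed space. Let $Z_1,\dots,Z_N$ be independent variables with arbitrary laws, independent of $X$. Let $\Phi(x,z):\R^p\to\R\cup\{+\infty\}$ be lower semicontinuous, $\kappa$-strongly convex, measurable in $(x,z)$, and finite exactly on a fixed nonempty convex set $\cC$. On $\cC$, set $D_k=\Phi(X,Z^{(k)})-\Phi(X,Z)$. Assume that:
\begin{itemize}
\item for all $x,x',z$, the function $\Phi(x,z)-\Phi(x',z)$ is $\sigma\|x-x'\|$-Lipschitz on $\cC$ (or, more generally, $x\mapsto\argmin\Phi(x,z)$ is $\sigma/\kappa$-Lipschitz);
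\item there are nonnegative functions $S,A$ of $(X,Z)$ such that, almost surely, for all $y,y'\in\cC$,
\begin{align}\label{eq:SA}
\sum_{k=1}^N\E'\big(D_k(y)-D_k(y')\big)^2\le S^2\|y-y'\|^2,\qquad
\sum_{k=1}^N\E'|\nabla D_k|(y)^4\le A^4 .
\end{align}
\end{itemize}
Let $Y=\argmin\Phi(X,Z)$. Then for every $r\ge4$ with $S,A\in L^r$, and every $f$ that is $1$-Lipschitz for the norm $\|x\|+\|y\|$,
\begin{align}\label{eq:main}
\Lp{f(\tfrac\sigma\kappa X,Y)-\E f(\tfrac\sigma\kappa X,Y)}{r}
\le\frac{\sqrt r}{\kappa}\big(2K\sigma+116\|S\|_{L^r}\big)+\frac{28\,r^{1/4}}{\kappa}\|A\|_{L^r}.
\end{align}
\end{theorem}

Taking $N=0$, and for $\cC$ a ball containing $Y$, gives the concentration of $(\frac\sigma\kappa X,Y)$ established by \citet{L20}. The new content is the dependence on $Z$. If $D_k$ is $a_k$-Lipschitz, bounded differences give the diameter $\|a\|/\kappa$. Theorem~\ref{th:main} gives $(S+\|a\|_4)/\kappa$, where $S$ only measures the sensitivity in one direction at a time. One can always take $S\le\|a\|$, and $S$ is smaller by a factor $\sqrt p$ for typical isotropic data.

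We now apply this to \eqref{eq:erm}. From here on, $R$ is proper, lower semicontinuous and $\kappa$-strongly convex, with minimizer $y_R$. It may be non-smooth and may encode constraints. The notation $Y\propto\cE_2(a)+\cE_4(b)$ means that for all $1$-Lipschitz $f$ and all $t>0$,
\[
\Pb\big(|f(Y)-\E f(Y)|\ge t\big)\le Ce^{-c(t/a)^2}+Ce^{-c(t/b)^4}.
\]
In the results on \eqref{eq:erm}, the constants $C,c>0$ depend only on $K$ and $\kappa$.

\begin{corollary}[Non-smooth losses]\label{co:nonsmooth}
Assume that the pairs $(h_i,x_i)$ are independent and that each $h_i$ is convex and $1$-Lipschitz. Let $T=(\sum_i\|x_i\|^4)^{1/4}$. For every $r\ge4$ with $T\in L^r$ and every $1$-Lipschitz $f$,
\begin{align}\label{eq:columns}
\Lp{f(Y)-\E f(Y)}{r}\le\frac1{\kappa n}\Big(232\sqrt r\,\Lp{\,\|X\|\,}{r}+56\,r^{1/4}\|T\|_{L^r}\Big).
\end{align}
If moreover $p\le Kn$ and $\|u^Tx_i\|_{L^r}\le K\sqrt r$ for all $i$, all unit vectors $u$ and all $r\ge1$, then
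\begin{align}\label{eq:subg}
Y\propto\cE_2\big(n^{-1/2}\big)+\cE_4\big(p^{1/2}n^{-3/4}\big).
\end{align}
\end{corollary}

Only linear observations of the data are assumed to concentrate here, and the losses may carry random labels. For $p\le O(\sqrt n)$, \eqref{eq:subg} reads $Y\propto\cE_2(n^{-1/2})$. For $p\le O(n)$ it gives the tail $Ce^{-cnt^2}+Ce^{-cnt^4}$.

When the losses are smooth, the scale $n^{-1/2}$ can be reached in the proportional regime, including for discrete data.

\begin{theorem}[Smooth losses]\label{th:smooth}
Assume that $p\le Kn$ and $\|y_R\|\le K$. Let the $h_i$ be deterministic and convex, with $h_i'$ $K$-Lipschitz and $|h_i'|\le1$. Let $X=X^\circ+(\Lambda_1w_1,\dots,\Lambda_nw_n)$, where:
\begin{itemize}
\item $X^\circ$ is $K$-concentrated for the Frobenius norm and $\|\E X^\circ\|\le K\sqrt n$;
\item the $\Lambda_i$ are deterministic matrices with $p$ rows and $\|\Lambda_i\|\le1$;
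\item the entries $w_{ij}$ of the vectors $w_i$ are independent, centered, $[-1,1]$-valued, and independent of $X^\circ$.
\end{itemize}
Set $\nu(y)=\big(\frac1n\sum_i\|\Lambda_i^Ty\|_4^4\big)^{1/4}$. Then
\[
Y\propto\cE_2\big(n^{-1/2}\big)+\cE_4\big(n^{-1/4}\,\nu(\E Y)\big).
\]
In particular $Y\propto\cE_2(n^{-1/2})$ as soon as $\nu(\E Y)\le O(n^{-1/4})$.
\end{theorem}

The case $\Lambda_i=0$ covers the regression corollary of \citet{L20} and removes its heavier $\cE_{2/3}$ tail. That case is close to the result of \citet{YLTL26}, who also allow losses of quadratic growth, and we do not count it as new. What is new is that the discrete part of the data only costs a term governed by the deterministic vector $\E Y$. This term disappears in two common models.

\begin{corollary}\label{co:deloc}
In the setting of Theorem~\ref{th:smooth}, $Y\propto\cE_2(n^{-1/2})$ in each of the following cases:
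\begin{enumerate}
\item[(i)] $X$ and $-X$ have the same law, and $R$ is even;
\item[(ii)] the entries of $X-\E X$ are independent and $[-1,1]$-valued, $\sum_{i,j}(\E X_{ji})^4\le K$, and $R(y)=\sum_jR_j(y_j)$ is minimal at $0$.
\end{enumerate}
\end{corollary}

The additional terms in these bounds are really present.

\begin{proposition}[Optimality]\label{pr:opt}
There is a numerical constant $c>0$ such that the following hold, with $\kappa=1$.
\begin{enumerate}
\item[(a)] Let $p$ divide $n$. There is an instance of \eqref{eq:columns} with $XX^T=nI_p$ and $\|x_i\|=\sqrt p$, and a $1$-Lipschitz $f$, such that for all $4\le r\le n$,
\[
\Lp{f(Y)-\E f(Y)}{r}\ge c\big(\sqrt{r/n}+r^{1/4}p^{1/2}n^{-3/4}\big).
\]
\item[(b)] Let $\rho\in(0,1]$. There is an instance of Theorem~\ref{th:smooth} with $K=2$ and $\nu(\E Y)=\rho$, and a $1$-Lipschitz $f$, such that $\|f(Y)-\E f(Y)\|_{L^r}\ge c\rho(r/n)^{1/4}$ for all $4\le r\le n$.
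\item[(c)] Let $p=2n$ and let $X$ have independent standard Gaussian entries. Set $\tau=1/(200\sqrt{\log n})$, $\delta=\tau n^{-1/4}$, $h_i(t)=|t-\tau|$, and $R(y)=\frac12\|y-\delta e_1\|^2$ on the ball $\{\|y\|\le\tau\}$, $R=+\infty$ outside. For $n$ large enough, the first coordinate of $Y$ satisfies
\[
\inf_{a\in\R}\Pb\big(|Y_1-a|\ge\delta/10\big)\ge c .
\]
\end{enumerate}
\end{proposition}

By (a), the bound \eqref{eq:columns} is attained up to a constant, in both of its terms and for all $4\le r\le n$. So are the terms in $S$ and $A$ of \eqref{eq:main}. In particular, $p\asymp\sqrt n$ is the exact limit of the scale $n^{-1/2}$ for isotropic data of norm $\sqrt p$. By (c), the diameter $n^{-1/4}$ given by \eqref{eq:subg} for $p\asymp n$ is optimal up to $\sqrt{\log n}$, even for Gaussian data and a linear observation. Hence the smoothness of the losses cannot be dropped from Theorem~\ref{th:smooth}.

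One question remains open. The columns in (a) and (b) do not satisfy the sub-Gaussian hypothesis of \eqref{eq:subg} with $K=O(1)$ when $p$ is large. We do not know whether, for smooth losses and $p\asymp n$, that hypothesis alone implies the diameter $n^{-1/2}$.

\subsection{Application to the classification of binary data}

Consider independent labelled data $(z_i,\ell_i)\in\{-\frac12,\frac12\}^p\times\{-1,1\}$, with $p\le O(n)$. Given $\ell_i$, the entries of $z_i$ are independent with mean $\ell_im$, where $\|m\|_\infty\le O(n^{-1/2})$. This scaling allows a signal $\|m\|$ of order one. With $x_i=\ell_iz_i$, logistic regression with an elastic net penalty minimizes
\[
\frac1n\sum_{i=1}^n\log\big(1+e^{-x_i^Ty}\big)+\frac\kappa2\|y\|^2+\gamma\|y\|_1 ,\qquad \gamma\ge0.
\]
The matrix $X$ lives on a discrete cube. It satisfies no Poincar\'e inequality for the gradient, and some of its $1$-Lipschitz observations fluctuate on the scale $(np)^{1/4}$. Nevertheless, Corollary~\ref{co:deloc}(ii) gives
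\[
\Pb\big(|f(Y)-\E f(Y)|\ge t\big)\le Ce^{-cnt^2}
\]
for every $1$-Lipschitz $f$, exactly as for Gaussian data. This applies to the logistic test risk, which is $O(1)$-Lipschitz, and to non-convex observations such as the distance to the set of $s$-sparse vectors. For the hinge loss, or for any $m$ of bounded norm, \eqref{eq:subg} applies instead.

Section~\ref{se:tools} collects the probabilistic tools and Section~\ref{se:main} proves Theorem~\ref{th:main}. Section~\ref{se:data} treats problem \eqref{eq:erm}, and Section~\ref{se:opt} proves Proposition~\ref{pr:opt}.

\section{Concentration of measure tools}\label{se:tools}

By Markov's inequality in one direction and integration of the tails in the other, $Y\propto\cE_2(a)+\cE_4(b)$ is equivalent, up to constants, to
\[
\Lp{f(Y)-\E f(Y)}{r}\le C\big(a\sqrt r+br^{1/4}\big)\quad\text{for all $r\ge4$ and all $1$-Lipschitz $f$.}
\]
It is also equivalent to $\Pb\big(|f(Y)-\bar f|\ge C(a\sqrt r+br^{1/4})\big)\le2e^{-r}$ for all $r\ge4$, where $\bar f$ is a median of $f(Y)$. We pass freely between these forms.

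The independence of the $Z_k$ enters Theorem~\ref{th:main} only through the next inequality. It is the sum of the two one-sided bounds of the cited theorem.

\begin{lemma}[\citealp{BBLM05}, Theorem 2]\label{le:bblm}
Let $\xi=\xi(Z)$ be an integrable function of independent variables, and let $V=\sum_k\E'(\xi(Z^{(k)})-\xi(Z))^2$. For all $q\ge2$,
\[
\|\xi-\E\xi\|_{L^q}\le4\sqrt q\,\|\sqrt V\|_{L^q}.
\]
\end{lemma}

\begin{lemma}\label{le:zero}
If $\xi$ is integrable, $q\geq 1$ and $\Pb(\xi=0)\ge2^{-q/2}$, then $\|\xi\|_{L^q}\le\frac52\|\xi-\E\xi\|_{L^q}$.
\end{lemma}
\begin{proof}
We have $|\E\xi|\,\Pb(\xi=0)^{1/q}\le\|\xi-\E\xi\|_{L^q}$, and $1+\sqrt2\le\frac52$. \qed
\end{proof}

The last tool is a standard bound on the spectral norm.

\begin{lemma}\label{le:norm}
Let $M\in\mathcal M_{p,n}$ satisfy $\|u^TMv\|_{L^q}\le K\sqrt q$ for all unit vectors $u,v$ and all $q\ge1$. Then $\|\,\|M\|\,\|_{L^r}\le18K\sqrt{n+p+r}$ for all $r\ge1$.
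\end{lemma}
\begin{proof}
Take $1/4$-nets of the two unit spheres, with at most $9^p$ and $9^n$ points. Then $\|M\|\le2\max|u^TMv|$, the maximum running over the nets. With $q=n+p+r$, this maximum has an $L^q$ norm at most $9^{(n+p)/q}K\sqrt q$. \qed
\end{proof}

We will combine it with Hoeffding's inequality \citep[Section 2.6]{V18}: if the $\xi_i$ are independent and centered with $\|\xi_i\|_{L^q}\le K\sqrt q$ for all $q\ge1$, then $\|\sum_iv_i\xi_i\|_{L^q}\le CK\|v\|\sqrt q$.

\section{Concentration of the solutions to strongly convex problems}\label{se:main}

All objectives below are lower semicontinuous, so those that are strongly convex have a unique minimizer.\footnote{Such a function is continuous on the segments of $\cC$ and on its relative interior. Minima and slopes can therefore be computed from a countable dense subset of that interior, which settles their measurability.}

\subsection{Perturbation of a strongly convex problem}

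\begin{lemma}\label{le:pert}
Let $F$ and $F+D$ be convex and finite exactly on $\cC$. Assume that $Y$ minimizes $F$, and that $F+D$ is $\mu$-strongly convex with minimizer $Y'$. With $a=|\nabla D|(Y)$,
\[
\|Y'-Y\|\le\frac a\mu\qquad\text{and}\qquad0\le\min F+D(Y)-\min(F+D)\le\frac{a^2}{2\mu}.
\]
\end{lemma}
\begin{proof}
Let $G=F+D$, $\ell=\|Y'-Y\|$ and $e=G(Y)-G(Y')$, which is the quantity to be bounded. We may assume $\ell>0$ and $a<\infty$. For $y_t=Y+t(Y'-Y)$ with $t\in(0,1)$, the minimality of $Y$ for $F$ and the strong convexity of $G$ give
\[
D(y_t)-D(Y)\le G(y_t)-G(Y)\le-te-\frac\mu2t(1-t)\ell^2 .
\]
Dividing by $t$ and letting $t\to0$, we get $e+\frac\mu2\ell^2\le a\ell$. Hence $e\le a^2/(2\mu)$. Since $Y'$ minimizes $G$, we also have $e\ge\frac\mu2\ell^2$, so that $\mu\ell^2\le a\ell$. \qed
\end{proof}

The lemma shows that an optimal value moves by $D(Y)$ up to an error that is \emph{quadratic} in the slope, whereas the minimizer moves linearly in the slope. This is the source of the $\ell^4$ norm.

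\subsection{From the distance to a set to a difference of optimal values}

\begin{definition}
Let $F$ be $\kappa$-strongly convex, let $B\subset\R^p$ be closed and nonempty, and write $d_B=d(\cdot,B)$. We set
\[
F_B=F-\frac\kappa4d_B^2\qquad\text{and}\qquad\Delta_B(F)=\min F-\min F_B .
\]
\end{definition}

The set $B$ need not be convex.

\begin{lemma}\label{le:gap}
The function $F_B$ is $\kappa/2$-strongly convex. If $Y$ and $U$ are the minimizers of $F$ and $F_B$, then
\[
\|U-Y\|\le d_B(Y)\qquad\text{and}\qquad\frac\kappa4d_B(Y)^2\le\Delta_B(F)\le\frac\kappa2d_B(Y)^2 .
\]
\end{lemma}
\begin{proof}
The function $\|y\|^2-d_B(y)^2=\sup_{b\in B}(2b^Ty-\|b\|^2)$ is convex \citep{A69}. Thus
\[
F_B=\Big(F-\frac\kappa4\|\cdot\|^2\Big)+\frac\kappa4\big(\|\cdot\|^2-d_B^2\big)
\]
is $\kappa/2$-strongly convex. Since $d_B$ is $1$-Lipschitz, the slope of $D=-\frac\kappa4d_B^2$ at $Y$ is at most $\frac\kappa2d_B(Y)$. Lemma~\ref{le:pert} with $\mu=\kappa/2$ then gives $\|U-Y\|\le d_B(Y)$ and $0\le\Delta_B(F)-\frac\kappa4d_B(Y)^2\le\frac\kappa4d_B(Y)^2$. \qed
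\end{proof}

\subsection{When $\Phi$ depends only on independent variables}

\begin{proposition}\label{pr:sets}
In the setting of Theorem~\ref{th:main}, assume that $\Phi=\Phi(Z)$, and that $S,A$ depend on $Z$ only. If $B$ is closed and $\Pb(Y\in B)\ge\frac12$, then for all $r\ge4$,
\[
\kappa\,\|d_B(Y)\|_{L^r}\le29\sqrt r\,\|S\|_{L^r}+7r^{1/4}\|A\|_{L^r}.
\]
\end{proposition}
\begin{proof}
We may assume $S,A\in L^r$. Let us first check that $s=\|d_B(Y)\|_{L^r}$ is finite. Let $Y^{(k)}$ minimize $\Phi(Z^{(k)})$. By Lemma~\ref{le:pert} and the Cauchy--Schwarz inequality,
\[
\sum_k\E'\|Y^{(k)}-Y\|^2\le\kappa^{-2}\sum_k\E'|\nabla D_k|(Y)^2\le\kappa^{-2}\sqrt N A^2 .
\]
Lemmas~\ref{le:bblm} and~\ref{le:zero} therefore bound $\|\min(d_B(Y),L)\|_{L^r}$ uniformly in $L>0$, and $s<\infty$.

Now let $F=\Phi(Z)$, let $U$ minimize $F_B$, and set $\Delta=\Delta_B(F)$ and $\Delta^{(k)}=\Delta_B(F+D_k)$. Since $(F+D_k)_B=F_B+D_k$, two applications of Lemma~\ref{le:pert} give
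\begin{align*}
\min(F+D_k)&=\min F+D_k(Y)-e_k,&0&\le e_k\le\frac{|\nabla D_k|(Y)^2}{2\kappa},\\
\min(F_B+D_k)&=\min F_B+D_k(U)-e_k',&0&\le e_k'\le\frac{|\nabla D_k|(U)^2}{\kappa}.
\end{align*}
Subtracting,
\[
\Delta^{(k)}-\Delta=D_k(Y)-D_k(U)-e_k+e_k' .
\]
The points $Y,U\in\cC$ depend on $Z$ only, so \eqref{eq:SA} applies to them. By Minkowski's inequality and Lemma~\ref{le:gap},
\begin{align}\label{eq:self}
\Big(\sum_k\E'(\Delta^{(k)}-\Delta)^2\Big)^{1/2}\le S\|Y-U\|+\frac{3A^2}{2\kappa}\le S\,d_B(Y)+\frac{3A^2}{2\kappa}.
\end{align}
By Lemma~\ref{le:gap} again, $\Delta\in L^{r/2}$, and $\Delta=0$ with probability at least $\frac12$. We apply Lemmas~\ref{le:bblm} and~\ref{le:zero} with $q=r/2$, and then H\"older's inequality to the right-hand side of \eqref{eq:self}:
\[
\frac\kappa4s^2\le\|\Delta\|_{L^{r/2}}\le10\sqrt{r/2}\,\Big(\|S\|_{L^r}\,s+\frac3{2\kappa}\|A\|_{L^r}^2\Big).
\]
Thus $(\kappa s)^2\le29\sqrt r\,\|S\|_{L^r}\,\kappa s+49\sqrt r\,\|A\|_{L^r}^2$. We conclude with the implication
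\begin{align}\label{eq:quad}
x^2\le\alpha x+\beta\ \Longrightarrow\ x\le\alpha+\sqrt\beta\qquad(x,\alpha,\beta\ge0).
\end{align}
\qed
\end{proof}

\subsection{When $\Phi$ also depends on a concentrated vector}

\begin{proof}[of Theorem~\ref{th:main}]
Let $Y(x,z)=\argmin\Phi(x,z)$. By Lemma~\ref{le:pert}, the first hypothesis makes $x\mapsto Y(x,z)$ $\sigma/\kappa$-Lipschitz.

Fix a value $x$ for which \eqref{eq:SA} holds almost surely and $S(x,Z),A(x,Z)\in L^r$. Almost every value of $X$ has these properties. Let $f_x=f(\frac\sigma\kappa x,\cdot)$, and let $\bar f$ be a median of $f_x(Y(x,Z))$. The closed sets $B_-=\{f_x\le\bar f\}$ and $B_+=\{f_x\ge\bar f\}$ each contain $Y(x,Z)$ with probability at least $\frac12$, and $|f_x-\bar f|\le d_{B_-}+d_{B_+}$. Replacing the median by the mean $g(x)=\E f_x(Y(x,Z))$ costs a factor $2$. Proposition~\ref{pr:sets} thus gives
\[
\kappa\,\Lp{f_x(Y(x,Z))-g(x)}{r}\le116\sqrt r\,\|S(x,Z)\|_{L^r}+28r^{1/4}\|A(x,Z)\|_{L^r}.
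\]
Take the $L^r$ norm in $x$ under the law of $X$. It remains to note that $g$ is $2\sigma/\kappa$-Lipschitz, so that $\|g(X)-\E g(X)\|_{L^r}\le2K\sigma\sqrt r/\kappa$. \qed
\end{proof}

\section{Problems depending on data $x_1,\dots,x_n$}\label{se:data}

We return to \eqref{eq:erm}. The empirical risk is $\|X\|/\sqrt n$-Lipschitz in $y$, so Lemma~\ref{le:pert} with $F=R$ gives
\begin{align}\label{eq:apriori}
\|Y-y_R\|\le\frac{\|X\|}{\kappa\sqrt n}.
\end{align}
Under the hypotheses of \eqref{eq:subg}, and under those of Theorem~\ref{th:smooth}, we have $\|\E X\|\le K\sqrt n$. In both cases Hoeffding's inequality, together with the concentration of $X^\circ$ in the second case, shows that $X-\E X$ satisfies the assumption of Lemma~\ref{le:norm} with a constant $C$. Hence
\begin{align}\label{eq:normX}
\Lp{\,\|X\|\,}{r}\le C\sqrt{n+r},\qquad r\ge1.
\end{align}

\subsection{Non-smooth losses: resampling the columns}

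\begin{proof}[of Corollary~\ref{co:nonsmooth}]
Apply Theorem~\ref{th:main} with $Z_i=(h_i,x_i)$ and $\sigma=0$. If $\tilde x_i$ is the resampled column, then
\[
|D_i(y)-D_i(y')|\le\frac1n\big(|x_i^T(y-y')|+|\tilde x_i^T(y-y')|\big).
\]
By Minkowski's inequality, \eqref{eq:SA} holds with
\[
S=\frac1n\Big(\|X\|+\Lp{\,\|X\|\,}{2}\Big),\qquad A=\frac1n\big(T+\|T\|_{L^4}\big).
\]
This proves \eqref{eq:columns}.

Under the sub-Gaussian hypothesis, Lemma~\ref{le:norm} applied to a single column and Markov's inequality give $\Pb(\|x_i\|\ge C(\sqrt p+\sqrt q))\le e^{-q}$ for $q\ge1$. The variables $\eta_i=(\|x_i\|-C\sqrt p)_+$ are therefore independent and sub-Gaussian, with bounded means. Lemma~\ref{le:norm} applied to the vector $\eta-\E\eta$ gives $\|\,\|\eta\|\,\|_{L^r}\le C\sqrt{n+r}$. Since $T\le C\sqrt p\,n^{1/4}+\|\eta\|$, \eqref{eq:columns} and \eqref{eq:normX} yield, for $4\le r\le n$,
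\[
\Lp{f(Y)-\E f(Y)}{r}\le C\big(\sqrt{r/n}+r^{1/4}p^{1/2}n^{-3/4}\big).
\]
For $r\ge n$, the same bound follows from \eqref{eq:apriori} and \eqref{eq:normX}. \qed
\end{proof}

\subsection{Smooth losses: resampling the entries}

We work under the hypotheses of Theorem~\ref{th:smooth}. The dependence on $X^\circ$ is handled by the following estimate, a version of the argument of \citet[Section 5]{B20}.

\begin{lemma}\label{le:lip}
If the domain of $R$ lies in the ball $\{\|y\|\le b\}$, then $X\mapsto Y$ is $n^{-1/2}\big(\kappa^{-1}+\frac b2\sqrt{K/\kappa}\big)$-Lipschitz for the spectral norm.
\end{lemma}
\begin{proof}
Let $X,\tilde X$ be two matrices, with solutions $Y,\tilde Y$. Let $\psi=(h_i'(x_i^TY))_i$ and define $\tilde\psi$ likewise. Set $H=X-\tilde X$, $u=Y-\tilde Y$ and $v=\psi-\tilde\psi$. Since $-X\psi/n\in\partial R(Y)$, and similarly for $\tilde Y$, the strong monotonicity of $\partial R$ gives
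\[
n\kappa\|u\|^2\le-v^TX^Tu-\tilde\psi^TH^Tu .
\]
Since each $h_i'$ is nondecreasing and $K$-Lipschitz,
\[
\|v\|^2/K\le v^T(X^TY-\tilde X^T\tilde Y)=v^TX^Tu+v^TH^T\tilde Y .
\]
Adding, we get $n\kappa\|u\|^2+\|v\|^2/K\le\|H\|(\sqrt n\|u\|+b\|v\|)$. Now use $b\|H\|\|v\|\le\|v\|^2/K+Kb^2\|H\|^2/4$ and \eqref{eq:quad}. \qed
\end{proof}

Let $\lambda_{ij}$ be the $j$-th column of $\Lambda_i$. As $\|\Lambda_i\|\le1$,
\begin{align}\label{eq:lambda}
\|\lambda_{ij}\|\le1,\qquad\sum_j\|\lambda_{ij}\|^2\le p,\qquad\sum_j(\lambda_{ij}^Ty)^2\le\|y\|^2 .
\end{align}
In particular $\nu$ is a semi-norm and $\nu(y)\le\|y\|$. By \eqref{eq:apriori} and \eqref{eq:normX},
\begin{align}\label{eq:normY}
\Lp{\,\|Y\|\,}{r}\le C\big(1+\sqrt{r/n}\big),\qquad\text{so that}\qquad\rho\equiv\|\nu(Y)\|_{L^4}\le C .
\end{align}
We first prove the theorem with $\rho$ in place of $\nu(\E Y)$.

\begin{proposition}\label{pr:rho}
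$Y\propto\cE_2(n^{-1/2})+\cE_4(n^{-1/4}\rho)$.
\end{proposition}
\begin{proof}
\emph{Localization.} Choose a constant $b$ with $\Pb(\|Y\|>b)\le\frac3{16}$. By Markov's inequality, the compact convex set
\[
\cK_0=\{y:\ \|y\|\le b,\ \nu(y)\le2\rho\}
\]
contains $Y$ with probability at least $\frac34$. Let $f$ be $1$-Lipschitz, let $\bar f$ be a median of $f(Y)$, and let $B=\cK_0\cap\{f\le\bar f\}$. Then $\Pb(Y\in B)\ge\frac14$.

For $t\in(0,1]$, let $\cK_t=\{d(\cdot,\cK_0)\le t\}$, and let $Y_t$ solve \eqref{eq:erm} under the additional convex constraint $y\in\cK_t$. If $Y\in B$ then $Y_t=Y$, so $\Pb(Y_t\in B)\ge\frac14$. If $d_B(Y_t)<t$, then $Y_t$ is interior to $\cK_t$. It is then a local, hence a global, minimizer of \eqref{eq:erm}. Consequently
\begin{align}\label{eq:loc}
\Pb\big(d_B(Y)\ge t\big)\le\Pb\big(d_B(Y_t)\ge t\big).
\end{align}

\emph{The parameters of the constrained problem.} We apply Theorem~\ref{th:main} to $Y_t$, with the concentrated vector $X^\circ$ and the independent variables $w_{ij}$. On $\cK_t$ we have $\|y\|\le b+1$ and $\nu(y)\le2\rho+t$. By Lemma~\ref{le:lip} we may take $\sigma=Cn^{-1/2}$. Resampling $w_{ij}$ replaces $x_i$ by $\tilde x_i=x_i+\epsilon\lambda_{ij}$ with $|\epsilon|\le2$, so that
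\[
\nabla D_{ij}(y)=\frac1n\Big(\epsilon\,h_i'(\tilde x_i^Ty)\,\lambda_{ij}+\big(h_i'(\tilde x_i^Ty)-h_i'(x_i^Ty)\big)x_i\Big).
\]
For every unit vector $u$, this gives
\[
|u^T\nabla D_{ij}(y)|\le\frac2n\big(|\lambda_{ij}^Tu|+K|\lambda_{ij}^Ty|\,|x_i^Tu|\big).
\]
Using \eqref{eq:lambda} and $\|x_i\|\le\|X\|$, we obtain for all $y\in\cK_t$
\begin{align*}
\Big(\sum_{i,j}\big(u^T\nabla D_{ij}(y)\big)^2\Big)^{1/2}&\le\frac2n\big(\sqrt n+K(b+1)\|X\|\big)\equiv S,\\
\Big(\sum_{i,j}\|\nabla D_{ij}(y)\|^4\Big)^{1/4}&\le\frac2n\big((np)^{1/4}+Kn^{1/4}(2\rho+t)\|X\|\big)\equiv A .
\end{align*}
Integrating the first bound along segments of $\cK_t$, with Jensen's inequality, shows that \eqref{eq:SA} holds. For $4\le r\le n$, \eqref{eq:normX} gives $\|S\|_{L^r}\le Cn^{-1/2}$ and $\|A\|_{L^r}\le C(n^{-1/2}+n^{-1/4}(\rho+t))$. Theorem~\ref{th:main} for the observation $d_B$, followed by Lemma~\ref{le:zero}, yields a constant $C_1$ such that
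\[
\|d_B(Y_t)\|_{L^r}\le C_1\big(t_r+(r/n)^{1/4}t\big),\qquad\text{where }t_r=\sqrt{r/n}+(r/n)^{1/4}\rho .
\]

\emph{Choice of $t$.} Take $t=2eC_1t_r$. Since $\rho\le C$, there is a constant $c_1\in(0,1]$ such that $t\le1$ and $2eC_1(r/n)^{1/4}\le1$ whenever $r\le c_1n$. For $4\le r\le c_1n$ we then have $\|d_B(Y_t)\|_{L^r}\le t/e$. Markov's inequality and \eqref{eq:loc} give
\[
\Pb\big(d_B(Y)\ge Ct_r\big)\le e^{-r}.
\]
For $r\ge\max(4,c_1n)$, the same inequality holds with a larger constant, by \eqref{eq:normY} and $d_B(Y)\le\|Y\|+b$. Finally $f(Y)-\bar f\le d_B(Y)$, and the lower tail is obtained by changing $f$ into $-f$. \qed
\end{proof}

It remains to show that the fluctuations of $Y$ cannot make it localized. Proposition~\ref{pr:rho} itself provides the required bound.

\begin{proof}[of Theorem~\ref{th:smooth}]
Let $\bar Y=Y-\E Y$ and $\theta=n^{-1/2}+n^{-1/4}\rho$. Applied to linear observations, Proposition~\ref{pr:rho} gives $\E(\lambda_{ij}^T\bar Y)^6\le C\|\lambda_{ij}\|^6\theta^6$. By the Cauchy--Schwarz inequality, \eqref{eq:lambda} and \eqref{eq:normY},
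\[
\E\,\nu(\bar Y)^4\le\Big(\frac1n\sum_{i,j}\E(\lambda_{ij}^T\bar Y)^2\Big)^{1/2}\Big(\frac1n\sum_{i,j}\E(\lambda_{ij}^T\bar Y)^6\Big)^{1/2}\le C\sqrt p\,\theta^3 .
\]
Since $p\le Kn$, it follows that
\[
\rho\le\nu(\E Y)+Cn^{1/8}\theta^{3/4}\le\nu(\E Y)+Cn^{-1/4}+Cn^{-1/16}\rho^{3/4}.
\]
By Young's inequality, the last term is at most $\rho/2+C'n^{-1/4}$. Hence $\rho\le2\nu(\E Y)+Cn^{-1/4}$. Insert this into the moment form of Proposition~\ref{pr:rho}. The extra term $r^{1/4}n^{-1/2}$ is smaller than $\sqrt{r/n}$, and the theorem follows. \qed
\end{proof}

\subsection{Delocalization of the mean of $Y$}

\begin{proof}[of Corollary~\ref{co:deloc}]
In case (i), changing $X$ into $-X$ changes $Y$ into $-Y$. Thus $\E Y=0$.

In case (ii), take $X^\circ=M\equiv\E X$ and $\Lambda_i=I_p$, so that $\nu=\|\cdot\|_4$. Note that $\|M\|\le\|M\|_F\le(Knp)^{1/4}\le C\sqrt n$. We leave one feature out, as in \citet{EK18}. Let $F$ be the objective and let $Y^{[j]}$ be its minimizer on $\{y_j=0\}$. This vector does not depend on the $j$-th row of $X$. Set
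\[
\gamma_j=\frac1n\sum_{i=1}^nX_{ji}\,h_i'\big(x_i^TY^{[j]}\big).
\]
Since $R$ is separable and $0\in\partial R_j(0)$, the vector $Y^{[j]}$ satisfies the optimality conditions of $y\mapsto F(y)-\gamma_jy_j$ in every coordinate. Lemma~\ref{le:pert} then gives $|Y_j|\le\|Y-Y^{[j]}\|\le|\gamma_j|/\kappa$. The factors $h_i'(x_i^TY^{[j]})$ lie in $[-1,1]$ and are independent of the $j$-th row, so
\[
\E|\gamma_j|\le\frac1n\sum_i|M_{ji}|+n^{-1/2}.
\]
By the inequalities of Jensen and Minkowski,
\[
\kappa\|\E Y\|_4\le\Big(\frac1n\sum_{i,j}M_{ji}^4\Big)^{1/4}+p^{1/4}n^{-1/2}\le Cn^{-1/4},
\]
and Theorem~\ref{th:smooth} concludes. \qed
\end{proof}

\section{Optimality of the observable diameters}\label{se:opt}

\subsection{Discrete data}

The first two examples adapt the classical observation that the distance to a half-cube fluctuates on the scale $n^{1/4}$ (see \citealp{Led01}). Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and let $\Sigma=\sum_i\epsilon_i$. For $1\le k\le n$, keeping only the terms made of $k$ distinct squares,
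\[
\E\Sigma^{2k}\ge\binom nk\frac{(2k)!}{2^k}\ge\Big(\frac{2nk}{e^2}\Big)^k .
\]
Taking $k=\lfloor q/2\rfloor$ and using the symmetry of $\Sigma$, we get
\begin{align}\label{eq:rad}
\|\Sigma_+\|_{L^q}\ge c\sqrt{qn},\qquad2\le q\le n .
\end{align}

\begin{proof}[of Proposition~\ref{pr:opt}(a)]
Let $x_i=\sqrt p\,\epsilon_ie_{j(i)}$, where $j(i)$ takes each value of $\{1,\dots,p\}$ exactly $n/p$ times. Take $h_i(t)=-t$ and $R=\frac12\|\cdot\|^2$. Then $Y=\frac1n\sum_ix_i=\frac{\sqrt p}n\zeta$, where $\zeta\in\mathbb Z^p$ and $\sum_j\zeta_j=\Sigma$. Let $f=d_B$ with
\[
B=\frac{\sqrt p}n\Big\{k\in\mathbb Z^p:\ \sum_jk_j\le0\Big\}.
\]
Every $v\in\mathbb Z^p$ satisfies $\|v\|\ge\max(\|v\|_1/\sqrt p,\sqrt{\|v\|_1})$, and $\|\zeta-k\|_1\ge\Sigma_+$ for every $k$ as above. Hence
\[
f(Y)\ge\frac1n\max\big(\Sigma_+,\sqrt{p\,\Sigma_+}\big).
\]
Apply \eqref{eq:rad} with $q=r$ and with $q=r/2$ to bound $\|f(Y)\|_{L^r}$ from below. Since $f(Y)=0$ when $\Sigma\le0$, which has probability at least $\frac12$, Lemma~\ref{le:zero} transfers the bound to $f(Y)-\E f(Y)$. \qed
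\end{proof}

\begin{proof}[of Proposition~\ref{pr:opt}(b)]
Take $p=n+1$ and $x_i=\sqrt n\,e_i+\epsilon_ie_{n+1}$. Thus $X^\circ$ is deterministic, $\Lambda_i=e_{n+1}$ and $w_i=\epsilon_i$. Let $h_i$ be the Huber loss, with $h_i'(t)=\max(-1,\min(t,1))$. Let $R=\frac12\|\cdot\|^2$ on $\{y_{n+1}=\rho\}$ and $R=+\infty$ elsewhere. The problem separates, and its solution is $Y_{n+1}=\rho$ and $Y_i=-\rho\epsilon_i/(2\sqrt n)$ for $i\le n$. Hence $\nu(\E Y)=\rho$. The first $n$ coordinates of $Y$ form $-\rho/2$ times the solution of (a) with $p=n$, which gives the claim. \qed
\end{proof}

\subsection{Gaussian data and a non-smooth loss}

In the last example, the radius $\tau$ is placed at the threshold where the constraint begins to exclude all interpolating vectors. The room left inside the ball is then the square root of a quantity with fluctuations of order $\tau^2n^{-1/2}$.

\begin{proof}[of Proposition~\ref{pr:opt}(c)]
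Let $y^0=\tau X(X^TX)^{-1}\one$, and let $v$ be the orthogonal projection of $e_1$ on $\ker X^T$. This kernel is a uniformly distributed subspace of dimension $p/2$, so $\|v\|^2\to\frac12$ in probability. By \citet[Theorem 3.2.12]{M82}, $\|y^0\|^2=\tau^2\one^T(X^TX)^{-1}\one=\tau^2n/\chi$, where $\chi$ is chi-squared with $n+1$ degrees of freedom. Therefore
\[
\Gamma\equiv\frac{\tau^2-\|y^0\|^2}{\delta^2}=\sqrt n\Big(1-\frac n\chi\Big)\longrightarrow\mathcal N(0,2)\quad\text{in law.}
\]
On the event $\{\Gamma\ge\frac1{16}\}$, define
\[
\theta=\min\big(1,\sqrt\Gamma/\|v\|\big)\in[\tfrac14,1],\qquad y^*=y^0+\theta\delta v .
\]
Then $X^Ty^*=\tau\one$. As $y^0\perp v$, we also have $\|y^*\|\le\tau$, with equality if $\theta<1$. Set
\[
g_1=n(X^TX)^{-1}X^Te_1,\qquad g_2=n(X^TX)^{-1}\one,\qquad\psi=\delta g_1-\frac\tau\theta g_2 .
\]
Using $e_1-v=X(X^TX)^{-1}X^Te_1$, one checks that
\[
\frac1nX\psi+(y^*-\delta e_1)+\Big(\frac1\theta-1\Big)y^*=0 .
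\]
The last term is normal to the ball at $y^*$, and $\partial h_i(\tau)=[-1,1]$. So this is the optimality condition of \eqref{eq:erm}, and $Y=y^*$, provided that $\|\psi\|_\infty\le1$.

Let us verify this bound. With probability tending to one, the smallest singular value of $X$ is at least $\sqrt n/3$ \citep[Theorem II.13]{DS01}, and then $\|g_1\|,\|g_2\|\le9\sqrt n$. The law of each $g\in\{g_1,g_2\}$ is invariant under the orthogonal maps that fix $\one$, because $X$ and $XO$ have the same law for every orthogonal $O$. Hence $g=\alpha\one+\beta\omega$, where $|\alpha|\le\|g\|/\sqrt n$, $0\le\beta\le\|g\|$, and $\omega$ is uniform on the unit sphere of $\one^\perp$. The bound $\Pb(|\omega_i|\ge t)\le2e^{-(n-1)t^2/2}$ shows that $\|\omega\|_\infty\le2\sqrt{\log n/n}$ with probability tending to one. Outside an event of vanishing probability, we thus have $\|g_1\|_\infty,\|g_2\|_\infty\le27\sqrt{\log n}$, and
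\[
\|\psi\|_\infty\le27(\delta+4\tau)\sqrt{\log n}\le\frac{135}{200}.
\]

The law of $y^0$ is rotation invariant and $\|y^0\|/\tau\to1$ in probability. Therefore $e_1^Ty^0=O_{\Pb}(\tau n^{-1/2})=o_{\Pb}(\delta)$, and on $\{\Gamma\ge\frac1{16}\}$,
\[
Y_1/\delta=\theta\|v\|^2+o_{\Pb}(1).
\]
On $\{\Gamma\ge1\}$ we have $\theta=1$, so $Y_1/\delta=\frac12+o_{\Pb}(1)$. On $\{\frac1{16}\le\Gamma\le\frac18\}$ we have $\theta\|v\|^2\le\sqrt\Gamma\,\|v\|$, so $Y_1/\delta\le\frac14+o_{\Pb}(1)$. Both events have positive limiting probabilities. Since $\frac12-\frac14>\frac2{10}$, every interval of length $\delta/5$ misses $Y_1$ with probability bounded away from zero. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asplund(1969)]{A69}
Asplund, E., 1969. \v{C}eby\v{s}ev sets in Hilbert space. Trans. Amer. Math. Soc. 144, 235--240.

\bibitem[Bellec(2020)]{B20}
Bellec, P.C., 2020. Out-of-sample error estimate for robust M-estimators with convex penalty. arXiv:2008.11840.

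\bibitem[Boucheron et~al.(2005)]{BBLM05}
Boucheron, S., Bousquet, O., Lugosi, G., Massart, P., 2005. Moment inequalities for functions of independent random variables. Ann. Probab. 33, 514--560.

\bibitem[Boucheron et~al.(2009)]{BLM09}
Boucheron, S., Lugosi, G., Massart, P., 2009. On concentration of self-bounding functions. Electron. J. Probab. 14, 1884--1899.

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
Bousquet, O., Elisseeff, A., 2002. Stability and generalization. J. Mach. Learn. Res. 2, 499--526.

\bibitem[Chatterjee(2014)]{C14}
Chatterjee, S., 2014. A new perspective on least squares under convex constraint. Ann. Statist. 42, 2340--2381.

\bibitem[Davidson and Szarek(2001)]{DS01}
Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, 317--366.

\bibitem[El~Karoui(2018)]{EK18}
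El Karoui, N., 2018. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields 170, 95--175.

\bibitem[Escande(2023)]{E23}
Escande, P., 2023. On the concentration of the minimizers of empirical risks. arXiv:2304.00809.

\bibitem[Han and Shen(2023)]{HS23}
Han, Q., Shen, Y., 2023. Universality of regularized regression estimators in high dimensions. Ann. Statist. 51, 1799--1823.

\bibitem[Ledoux(2001)]{Led01}
Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society.

\bibitem[Louart(2020)]{L20}
Louart, C., 2020. A concentration of measure framework to study convex problems and other implicit formulation problems in machine learning. arXiv:2010.09877 (an earlier version is joint with R. Couillet).

\bibitem[Louart(2026)]{L26}
Louart, C., 2026. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

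\bibitem[Miolane and Montanari(2021)]{MM21}
Miolane, L., Montanari, A., 2021. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. Ann. Statist. 49, 2313--2335.

\bibitem[Muirhead(1982)]{M82}
Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley.

\bibitem[Talagrand(1995)]{T95}
Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES 81, 73--205.

\bibitem[Talagrand(1996)]{T96}
Talagrand, M., 1996. New concentration inequalities in product spaces. Invent. Math. 126, 505--563.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Yaakoubi et~al.(2026)]{YLTL26}
Yaakoubi, C., Louart, C., Tiomoko, M., Liao, Z., 2026. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

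\bibitem[Zhang et~al.(2026)]{ZLTL26}
Zhang, T., Louart, C., Tiomoko, M., Liao, Z., 2026. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

\end{thebibliography}

\end{document}
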